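# A short convergence proof for the one-step intermediate Newton scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Uko and Ramirez Sierra on the convergence of the intermediate Newton scheme under Kantorovich-type conditions. The hypotheses, the error estimates and the region of uniqueness are unchanged. One induction bounds the iterates and their residuals. Uniqueness is then read off from the residual bound without a second induction, even when the majorant polynomial has a double root.

**Keywords:** Intermediate Newton scheme, Kantorovich theorem, majorant polynomial, uniqueness.

## 1 Introduction

Throughout, $X$ and $Y$ are Banach spaces, $D\subset X$ is open and convex, and $f,g:D\to Y$ are Fréchet differentiable. We write $B(u_0,r)$ and $B[u_0,r]$ for the open and closed balls with centre $u_0$ and radius $r$.

For the equation

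$$f(u)+g(u)=0, \tag{1}$$

Uko and Ramirez Sierra [8] (see also [9]) studied the iteration

$$u_{m+1}=u_m-[f'(u_m)+g'(u_0)]^{-1}[f(u_m)+g(u_m)],\quad m=0,1,\dots. \tag{2}$$

It is Newton's method if $g=0$ and the modified Newton method if $f=0$. The theory of these two cases goes back to Kantorovich (cf. [5]), and has been extended to general Newton-like methods (cf. [2,7,10]).

The main result of [8], restated as Theorem 1 below, gives convergence, error estimates and uniqueness for (2) under Kantorovich-type conditions. The simplest related proof known to us is that of Ferreira and Svaiter [4], for $g=0$. We take from [3,4] the idea of bounding the residual by the majorant polynomial during the induction.

After proving convergence, both [4] and [8] analyze the iteration a second time to obtain uniqueness. Our contribution is to remove this second analysis. The factor that relates the residual of an iterate to its distance from a solution is the absolute slope of a chord of the majorant polynomial. In the only case where that factor tends to zero, it also occurs in the residual bound, and it cancels. The same chord identity replaces the algebraic expansions used in [8] for the majorizing sequence. The proof needs only the fundamental theorem of calculus and the Neumann series.

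## 2 Two preliminary results

The first result is the usual linearization estimate (cf. [8, Lemma 1]), written for $f$ and $g$ together.

**Lemma 1.** *Suppose that $0\in D$ and that $f'$ and $g'$ are Lipschitz on $D$ with constants $M$ and $L$. Put $F=f+g$ and $A(z)=f'(z)+g'(0)$. Then, for $x,y,z\in D$,*

$$\|F(y)-F(x)-A(z)(y-x)\|\le\frac{M(\|x-z\|+\|y-z\|)+L(\|x\|+\|y\|)}{2}\,\|y-x\|.$$

*Proof.* The vector on the left is the mean of $[F'(w)-A(z)](y-x)$ as $w$ runs over the segment $[x,y]$, and

$$\|F'(w)-A(z)\|\le M\|w-z\|+L\|w\|.$$

This bound is convex in $w$, so its mean is at most the average of its values at $x$ and $y$. ∎

Now let $a,M,L\ge0$, with $K=M+L>0$ and $2Ka\le1$. The majorant polynomial and its roots are

$$p(t)=\frac K2t^2-t+a,\qquad t_*=\frac{1-\sqrt{1-2Ka}}{K},\qquad T_*=\frac{1+\sqrt{1-2Ka}}{K}. \tag{3}$$

The majorizing sequence of [8] is given by $t_0=0$ and

$$t_{m+1}=\frac{a+(L-M)t_m^2/2}{1-Mt_m}=t_m+\frac{p(t_m)}{1-Mt_m}. \tag{4}$$

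The chord identity is

$$p(s)-p(t)=(t-s)\,q(s,t),\qquad\text{where } q(s,t)=1-\frac K2(s+t). \tag{5}$$

Note that $q$ is strictly decreasing in each variable and that $q(t_*,T_*)=0$.

**Proposition 1.** *The sequence $t_m$ is well defined and nondecreasing, satisfies $Mt_m<1$, and tends to $t_*$. If $t_*>0$, then $t_m<t_*$ for all $m$.*

*Proof.* If $t_*=0$, then $a=0$ and every $t_m$ is $0$. Otherwise, for $0\le t<t_*$ we have

$$p(t)=(t_*-t)\,q(t,t_*)\qquad\text{and}\qquad 0<q(t,t_*)<q(t,t)\le1-Mt,$$

so $0<p(t)/(1-Mt)<t_*-t$. Thus $t_m$ increases and stays in $[0,t_*)$. Since $0<p(t_m)\le t_{m+1}-t_m\to0$, its limit is a root of $p$, and hence is $t_*$. ∎

## 3 Convergence results

We now prove Theorem 1 of [8].

**Theorem 1.** *Let $a,M,L\ge0$ satisfy $M+L>0$ and $2(M+L)a\le1$, and define $t_*$, $T_*$ and $t_m$ by (3) and (4). Suppose that $B[u_0,t_*]\subset D$, that $J_0=f'(u_0)+g'(u_0)$ is invertible, that $\|J_0^{-1}[f(u_0)+g(u_0)]\|\le a$, and that for all $x,y\in D$*

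$$\|J_0^{-1}[f'(x)-f'(y)]\|\le M\|x-y\|,\qquad \|J_0^{-1}[g'(x)-g'(y)]\|\le L\|x-y\|.$$

*Then the iterates (2) are well defined and converge to a solution $u\in B[u_0,t_*]$ of (1). It is the only solution in $B[u_0,t_*]\cup[D\cap B(u_0,T_*)]$, and for all $m\ge0$*

$$\|u_{m+1}-u_m\|\le t_{m+1}-t_m,\qquad \|u_m-u_0\|\le t_m,\qquad \|u-u_m\|\le t_*-t_m. \tag{6}$$

*Proof.* Replacing $f,g$ by $J_0^{-1}f,J_0^{-1}g$ changes neither the iterates nor the solutions. After this and a translation we may assume that $J_0=I$ and $u_0=0$. Then Lemma 1 applies, with $A(0)=I$.

*Convergence.* We show by induction that $u_m$ is defined and that

$$\|u_m\|\le t_m,\qquad \|F(u_m)\|\le p(t_m). \tag{7}$$

This holds for $m=0$, since $p(0)=a$. Assume it for $m$, and write $s=t_m$, $t=t_{m+1}$. As $\|A(u_m)-I\|\le Ms<1$, the Neumann series gives an inverse of $A(u_m)$ of norm at most $1/(1-Ms)$. So $u_{m+1}$ is defined and

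$$\|u_{m+1}-u_m\|\le\frac{p(s)}{1-Ms}=t-s. \tag{8}$$

Hence $\|u_{m+1}\|\le t\le t_*$, and $u_{m+1}\in D$. By (2), $F(u_m)+A(u_m)(u_{m+1}-u_m)=0$. Lemma 1 with $x=z=u_m$ and $y=u_{m+1}$, followed by (4) and (5), therefore gives

$$\begin{aligned}\|F(u_{m+1})\|&\le\tfrac12[M(t-s)+L(s+t)](t-s)\\&=(1-Ms)(t-s)-q(s,t)(t-s)\\&=p(s)-[p(s)-p(t)]=p(t).\end{aligned} \tag{9}$$

This proves (7). Summing (8) shows that $u_m$ is a Cauchy sequence whose limit $u\in B[0,t_*]$ satisfies (6). Since $p(t_m)\to0$, (7) gives $F(u)=0$.

*Uniqueness.* Let $v$ be any solution in the stated region. Lemma 1 with $x=u_m$, $y=v$ and $z=0$ gives

$$\|F(u_m)+(v-u_m)\|\le\frac K2(t_m+\|v\|)\,\|v-u_m\|.$$

By the triangle inequality, (7) and (5),

$$q(t_m,\|v\|)\,\|v-u_m\|\le\|F(u_m)\|\le q(t_m,t_*)\,(t_*-t_m). \tag{10}$$

If $\|v\|<T_*$, the factor on the left is at least $q(t_*,\|v\|)>0$, while the right side tends to $0$. Otherwise $\|v\|=t_*=T_*>0$. The two factors $q$ are then equal, and positive because $t_m<t_*$, so $\|v-u_m\|\le t_*-t_m$. In both cases $u_m\to v$, and so $v=u$. ∎

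**Remark 1.** Inequality (10) replaces three steps of the proof in [8]:

- excluding solutions with $t_*<\|v-u_0\|<T_*$;
- estimating $\|v-u_{m+1}\|$ in terms of $\|v-u_m\|$, and matching that estimate with the recurrence for $t_*-t_m$;
- proving $\|v-u_m\|\le t_*-t_m$ by a second induction.

The corresponding steps in [4] are Corollary 12, Proposition 9 and Corollary 10. The uniqueness argument above does not use the recurrence (2). It works for any sequence satisfying (7).

The first inequality in (10) is a familiar estimate. Estimates of this kind are used for a posteriori error bounds (cf. [6]). Applied to two solutions, they give uniqueness when $2Ka<1$ (cf. [1]). That argument gives no information when $2Ka=1$ and both solutions lie on the sphere of radius $t_*$, since then $q(t_*,t_*)=0$. Comparing a solution with an iterate keeps the factor positive and allows it to be cancelled. We have not found this treatment of the double root in earlier work.

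Theorem 3 of [8] gives further error bounds by nondiscrete induction, and Remark 1 there observes that the bound for $\|u-u_m\|$ agrees with (6). These bounds follow from Theorem 1 by substitution.

**Corollary 1.** *Assume the hypotheses of Theorem 1, with $a>0$. Put $\Delta=1-2Ka$, $\zeta(t)=\sqrt{\Delta+2Lt+M^2t^2}$, and*

$$r(t)=\frac{t[2L(1-\zeta(t))+t(M^2+L^2)]}{2L+2M(\zeta(t)-Lt)},\qquad \sigma(t)=\frac{Mt-\sqrt\Delta+\zeta(t)}{K}.$$

*Then, with $r^{(m)}$ denoting the $m$-th iterate of $r$,*

$$\|u_{m+1}-u_m\|\le r^{(m)}(a),\qquad\|u-u_m\|\le\sigma(r^{(m)}(a)).$$

*Proof.* Let $\delta_m=t_{m+1}-t_m$. From

$$(1-Kt_m)^2=\Delta+2Kp(t_m)=\Delta+2K(1-Mt_m)\delta_m$$

we get $(1-Kt_m-M\delta_m)^2=\Delta+2L\delta_m+M^2\delta_m^2$. Since $1-Kt_m-M\delta_m\ge1-Kt_{m+1}>0$, this means that $\zeta(\delta_m)=1-Kt_m-M\delta_m$. Substituting, and using the equalities in (9), we find

$$\sigma(\delta_m)=t_*-t_m,\qquad r(\delta_m)=\frac{\delta_m(2Lt_m+K\delta_m)}{2(1-Mt_{m+1})}=\frac{p(t_{m+1})}{1-Mt_{m+1}}=\delta_{m+1}.$$

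As $\delta_0=a$, we have $r^{(m)}(a)=\delta_m$, and both bounds follow from (6). ∎
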